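\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,a4wide}
\usepackage[square,authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmq}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\OP}{\mathrm{O}_{\mathbb{P}}}

\title{A short proof of the asymptotic normality of the one-step estimator in weak FARIMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben Hariz, Brouste, Esstafa and Soltane showed that Le Cam's one-step estimator is strongly consistent and asymptotically normal in FARIMA models whose noise is uncorrelated but possibly dependent. We give a short proof of both theorems that assumes nothing about the least squares estimator. The score is written as a quadratic form in the residuals. A single variance inequality then disposes of both the unobserved past and the large lags. No cumulants are used, and the mixing condition is weaker than the original one.
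\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62M10; Secondary 62F12.\\
\textbf{Keywords:} Weak FARIMA models; One-step estimator; Least squares; Quadratic forms; Strong mixing.

\section{Introduction}

Many observed time series have autocorrelations that decay too slowly for an ARMA model. The FARIMA models of \cite{GJ} and \cite{Hos} account for this by means of a fractional difference. Such a model is called weak when its noise is only required to be uncorrelated, which leaves room for nonlinear dynamics.

Least squares estimation under this kind of noise was studied by \cite{FZ} for ARMA models and by \cite{BMES} for FARIMA models. Whittle's estimator was treated by \cite{Shao}. To save computation, \cite{BBES} minimize the sum of squares on a subsample only and then take one Newton step on the full sample, in the manner of \cite{LC}. Their main theorem says that the resulting estimator has the same Gaussian limit as the least squares estimator.

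Their proof compares the residuals, and two orders of their derivatives, with stationary versions. It then treats separately the Hessian, the gradient and a stochastic Lipschitz property. The limit law of the score and the properties of the information matrices come from four lemmas of \cite{BMES}, where the tools are sharp estimates of the infinite AR and MA expansions and the summability of cumulants. The main obstacle is explained by \cite{R06}. Replacing the unobserved past by zero changes the $t$-th residual by a term of variance $\mathrm{O}(1/t)$, which is just too large for the Cauchy--Schwarz inequality. Even for independent noise, his treatment of this point appeals to two lemmas of \cite{R05}.

The proof given here rests on three observations.
\begin{enumerate}
\item The criterion is a quadratic form in the AR($\infty$) coefficients. Its matrix does not depend on the parameter, and its entries are bounded by the sample second moment. One application of dominated convergence therefore handles the criterion and its derivatives together.
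\item The derivative of the truncated residuals is exactly a linear filter of the truncated residuals, with weights $\mathrm{O}(1/j)$. So there is only one truncation error to estimate, and only at the true parameter.
\item When integrated against linear functions of its own past, the noise obeys the variance bound of an independent sequence, up to a constant (Proposition~\ref{prop:key}). By symmetry of the quadratic form, both cross terms due to the truncation are sums of this type. So is the contribution of the large lags.
\end{enumerate}

The simplification comes from the way these facts are combined, and the ingredients have precedents. The closest argument is that of \cite{R06}, who also proves strong consistency of least squares under ergodicity, building on \cite{Han}. The bound \eqref{eq:r} below is in \cite{R05}. Writing a score as a weighted sum of residual autocovariances is familiar for fractional models started at time zero (see \cite{Tan} and \cite{HR}). Proposition~\ref{prop:key} is a variance inequality for quadratic forms of the kind studied by \cite{Yas}, and we prove it by the classical device of cutting at the largest gap (see \cite{DL}). The reduction to finitely many lags follows \cite{FZ}, and the final Newton step is the usual one, as in \cite{BBES}. All of these are proved below in the form we need. The only probabilistic results we quote are the ergodic theorem, Davydov's covariance inequality and Ibragimov's central limit theorem.

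Section~\ref{sec:results} sets out the model and the statements, and Section~\ref{sec:proofs} contains the proofs.

\section{One-step estimation of weak FARIMA models}\label{sec:results}

\subsection{Statement of the problem and notations}

Let $(\epsilon_t)_{t\in\mathbb{Z}}$ be centered and uncorrelated, with variance $\sigma^2>0$. We consider the model
\begin{equation}\label{eq:model}
a(L)(1-L)^{d_0}X_t=b(L)\epsilon_t,\qquad 0<d_0<1/2,
\end{equation}
where $L$ is the lag operator. The polynomials $a(z)=1-\sum_{i=1}^pa_iz^i$ and $b(z)=1-\sum_{i=1}^qb_iz^i$ have no zero in $|z|\le1$. The parameter $\theta_0=(a_1,\dots,a_p,b_1,\dots,b_q,d_0)'$ is identifiable: $a$ and $b$ are coprime, and $\deg a=p$ or $\deg b=q$.\footnote{The condition on the degrees is implicit in the identifiability assumed by \cite{BBES}. Without it, $a$ and $b$ could both be multiplied by $1-cz$, and the matrix $J$ inverted in their theorem would be singular.}

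For $\theta=(\theta_1,\dots,\theta_{p+q},d)'$, put $a_\theta(z)=1-\sum_{i=1}^p\theta_iz^i$ and $b_\theta(z)=1-\sum_{i=1}^q\theta_{p+i}z^i$. Let $\Theta$ be the open set where $0<d<1/2$ and $a_\theta b_\theta$ has no zero in $|z|\le1$. Let $\Theta_\kappa$ be the compact subset where $d\in[d_1,d_2]\subset(0,1/2)$ and these zeros have modulus at least $1+\kappa$, with $\kappa>0$. We suppose that $\theta_0\in\Theta_\kappa$. Define
\[
\gamma_\theta(z)=(1-z)^d\frac{a_\theta(z)}{b_\theta(z)}=\sum_{j\ge0}\gamma_j(\theta)z^j,
\qquad
\eta(z)=\frac1{\gamma_{\theta_0}(z)}=\sum_{j\ge0}\eta_jz^j .
\]
As in \cite{BBES}, the solution of \eqref{eq:model} is the causal one, $X_t=\sum_{j\ge0}\eta_j\epsilon_{t-j}$. The stationary and the observable residuals, and their mean squares, are
\begin{align*}
\epsilon_t(\theta)&=\sum_{j\ge0}\gamma_j(\theta)X_{t-j},&
O_n(\theta)&=\frac1n\sum_{t=1}^n\epsilon_t^2(\theta),\\
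\tilde\epsilon_t(\theta)&=\sum_{j=0}^{t-1}\gamma_j(\theta)X_{t-j},&
Q_n(\theta)&=\frac1n\sum_{t=1}^n\tilde\epsilon_t^2(\theta).
\end{align*}
We write $\nabla$ and $\nabla^2$ for the gradient and the Hessian in $\theta$. Fix $\delta\in(1/2,1]$, put $m=[n^\delta]$, and let $\theta_n^*$ be a measurable minimizer of $Q_m$ over $\Theta_\kappa$. The one-step estimator is
\begin{equation}\label{eq:onestep}
\overline\theta_n=\theta_n^*-\left\{\nabla^2Q_n(\theta_n^*)\right\}^{-1}\nabla Q_n(\theta_n^*).
\end{equation}
It may be given any value when the Hessian is singular. We shall see that, almost surely, this happens for finitely many $n$ only.

\subsection{Asymptotic properties}

Let $\alpha(h)$ be the supremum of $|\mathbb{P}(A\cap B)-\mathbb{P}(A)\mathbb{P}(B)|$ over $A\in\sigma(\epsilon_s,s\le0)$ and $B\in\sigma(\epsilon_s,s\ge h)$. We use the following assumptions.
\begin{itemize}
\item[\textbf{(A1):}] The noise is strictly stationary and ergodic.
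\item[\textbf{(A2):}] $\theta_0$ is an interior point of $\Theta_\kappa$.
\item[\textbf{(A3$'$):}] For some $\nu>0$, $\E|\epsilon_0|^{4+\nu}<\infty$ and $\sum_{h\ge1}h\,\alpha(h)^{\nu/(4+\nu)}<\infty$.
\end{itemize}
The information matrices at $\theta_0$ are
\[
I=\lim_{n\to\infty}\mathrm{Var}\left\{\sqrt n\,\nabla O_n(\theta_0)\right\}
\quad\text{and}\quad
J=\lim_{n\to\infty}\nabla^2O_n(\theta_0)\ \text{ a.s.}
\]

\begin{thm}[Strong consistency]\label{th:cons}
Under \textbf{(A1)}, the matrix $J$ exists and is positive definite, and both $\theta_n^*$ and $\overline\theta_n$ converge almost surely to $\theta_0$.
\end{thm}

\begin{thm}[Asymptotic normality]\label{th:clt}
Under \textbf{(A1)}, \textbf{(A2)} and \textbf{(A3$'$)}, the matrix $I$ exists and $\sqrt n(\overline\theta_n-\theta_0)$ converges in law to $\mathcal N(0,J^{-1}IJ^{-1})$.
\end{thm}

\begin{rmq}
These statements contain Theorems 1 and 2 of \cite{BBES}. Indeed, their Assumption \textbf{(A3)} with $\tau=4$ includes the same moment condition and $\sum_h(h+1)^2\alpha(h)^{\nu/(4+\nu)}<\infty$. The least squares estimator on the whole sample is also covered: if $\delta=1$ and \textbf{(A2)} holds, it coincides with $\overline\theta_n$ for large $n$.
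\end{rmq}

Let $\Hs_t$ be the closed linear span of $\{\epsilon_s:s\le t\}$ in $\mathbb{L}^2$. The main tool for Theorem~\ref{th:clt} is the next inequality. For iid noise it is an equality with $K=\sigma^2$.

\begin{prop}\label{prop:key}
Under \textbf{(A1)} and \textbf{(A3$'$)}, there is a constant $K$ such that, for all $n$ and all $Y_t\in\Hs_{t-1}$, $1\le t\le n$,
\[
\E\Big(\sum_{t=1}^n\epsilon_tY_t\Big)^2\le K\sum_{t=1}^n\E Y_t^2 .
\]
\end{prop}
Its proof, which does not involve the FARIMA structure, is in Subsection~\ref{sub:key}.

\subsection{Explicit form of $J$}

Logarithmic differentiation gives $\nabla\gamma_{\theta}(z)|_{\theta=\theta_0}=\lambda(z)\gamma_{\theta_0}(z)$, where
\begin{equation}\label{eq:lambda}
\lambda(z)=\Big(\frac{-z}{a(z)},\dots,\frac{-z^p}{a(z)},\frac{z}{b(z)},\dots,\frac{z^q}{b(z)},\log(1-z)\Big)'=\sum_{j\ge1}\lambda_jz^j .
\end{equation}
The coefficients of the rational entries decay geometrically, so $\|\lambda_j\|=\mathrm{O}(1/j)$. Lemma~\ref{lem:ident} shows that $J=2\sigma^2\sum_{j\ge1}\lambda_j\lambda_j'$, which is the expression given by \cite{BBES}.

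\section{Proofs}\label{sec:proofs}

The letter $K$ stands for finite constants whose values do not matter, and $\|\cdot\|_r$ is the norm of $\mathbb{L}^r$.

\subsection{Preliminary results}

We quote two classical facts on strong mixing.
\begin{itemize}
\item[$\diamond$] \cite{Dav}. Suppose that the noise is strictly stationary, that $U$ is $\sigma(\epsilon_s,s\le t)$-measurable and that $V$ is $\sigma(\epsilon_s,s\ge t+h)$-measurable. If $r_1,r_2>1$ and $1/r_1+1/r_2<1$, then
\[
|\mathrm{Cov}(U,V)|\le12\,\alpha(h)^{1-1/r_1-1/r_2}\|U\|_{r_1}\|V\|_{r_2}.
\]
\item[$\diamond$] \cite{Ibr}. Let $(Z_t)$ be centered and strictly stationary, with mixing coefficients $\alpha_Z$. Suppose that $\E|Z_0|^{2+\mu}<\infty$ and $\sum_h\alpha_Z(h)^{\mu/(2+\mu)}<\infty$ for some $\mu>0$. Then the variance of $n^{-1/2}\sum_{t=1}^nZ_t$ has a finite limit $v^2\ge0$, and this variable converges in law to $\mathcal N(0,v^2)$.
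\end{itemize}
The next bounds are standard. We include their proof for completeness.

\begin{lemma}\label{lem:coef}
\emph{(i)} We have $|\gamma_j(\theta_0)|\le K(1+j)^{-1-d_0}$ and $|\eta_j|\le K(1+j)^{d_0-1}$.

\emph{(ii)} For each compact $C\subset\Theta$ there is a summable sequence $(g_j)$ such that $\sup_C|D\gamma_j|\le g_j$ for every partial derivative $D$ in $\theta$ of order $0$ to $3$.
\end{lemma}

\begin{proof}
The $j$-th coefficient of $(1-z)^d$ is $\prod_{i=1}^j(1-\zeta/i)$, with $\zeta=1+d$. For complex $\zeta$ we have $|1-\zeta/i|^2\le\exp(-2\,\mathrm{Re}\,\zeta/i+|\zeta|^2/i^2)$. So this coefficient is bounded by $K(1+j)^{-\mathrm{Re}\,\zeta}$, uniformly for bounded $\zeta$. When $\mathrm{Re}\,\zeta\ge0$, such a bound is preserved by convolution with a geometrically decaying sequence, because $1+j\le(1+i)(1+j-i)$ for $0\le i\le j$. Taking $d=\pm d_0$ gives (i).

Each point of $\Theta$ is the center of a complex polydisk on which $\mathrm{Re}\,d\ge\beta>0$ and on which $a_\theta/b_\theta$ is holomorphic and uniformly bounded in a fixed disk $|z|\le R$, with $R>1$. There the coefficients of $a_\theta/b_\theta$ are bounded by $KR^{-i}$, and hence $|\gamma_j(\theta)|\le K(1+j)^{-1-\beta}$. Since $\gamma_j$ is a polynomial in $\theta$, Cauchy's inequalities give a bound of the same form for $D\gamma_j$ on the polydisk of half the radius. Finitely many of these cover $C$.
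\end{proof}

In particular $(\eta_j)$ is square summable. If $f(z)=\sum_jf_jz^j$ has summable coefficients, then
\begin{equation}\label{eq:filter}
\sum_{j\ge0}f_jX_{t-j}=\sum_{j\ge0}(f\eta)_j\,\epsilon_{t-j}.
\end{equation}
This is clear for polynomials, and both sides are continuous from $\ell^1$ to $\mathbb{L}^2$.

By Lemma~\ref{lem:coef}, the square integrable variable $\sum_jg_j|X_{t-j}|$ dominates on $C$ the series $\epsilon_t(\theta)$ and its derivatives up to order three. We may thus differentiate $\epsilon_t(\theta)$ term by term, and $Q(\theta):=\E\epsilon_t^2(\theta)$ under the expectation. Hence $Q$ is of class $C^3$ on $\Theta$. Since $\gamma_\theta\eta$ has constant term $1$, \eqref{eq:filter} gives
\begin{equation}\label{eq:past}
\epsilon_t(\theta_0)=\epsilon_t,\qquad
\epsilon_t(\theta)-\epsilon_t\in\Hs_{t-1},\qquad
\nabla\epsilon_t(\theta_0)=\sum_{j\ge1}\lambda_j\epsilon_{t-j}.
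\end{equation}
Under \textbf{(A1)}, the process $(X_t)$ is strictly stationary and ergodic, and the ergodic theorem shows that $J$ exists and equals $\nabla^2Q(\theta_0)$. We put $c(h)=\E X_0X_h$.

\subsection{Proof of Theorem~\ref{th:cons}}

\begin{lemma}\label{lem:unif}
Under \textbf{(A1)}, almost surely, $DQ_n\to DQ$ uniformly on $\Theta_\kappa$ for every partial derivative $D$ of order $0$ to $3$.
\end{lemma}

\begin{proof}
Expanding the squares gives
\[
Q_n(\theta)=\sum_{i,j\ge0}\gamma_i(\theta)\gamma_j(\theta)c_n(i,j),
\qquad
c_n(i,j)=\frac1n\sum_{\max(i,j)<t\le n}X_{t-i}X_{t-j}.
\]
The same formula holds for $Q$ with $c(i-j)$ in place of $c_n(i,j)$. By Leibniz's rule,
\[
\sup_{\Theta_\kappa}|DQ_n-DQ|\le8\sum_{i,j\ge0}g_ig_j\,|c_n(i,j)-c(i-j)|.
\]
By the ergodic theorem, almost surely $c_n(i,j)\to c(i-j)$ for all $i,j$. By the Cauchy--Schwarz inequality, $|c(i-j)|\le c(0)$ and $|c_n(i,j)|\le c_n(0,0)$, and the last sequence is bounded because it converges. The sum therefore tends to $0$ by dominated convergence.
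\end{proof}

\begin{lemma}\label{lem:ident}
The point $\theta_0$ is the only minimizer of $Q$ on $\Theta$. Moreover, $\nabla Q(\theta_0)=0$ and the matrix $\nabla^2Q(\theta_0)=2\sigma^2\sum_{j\ge1}\lambda_j\lambda_j'$ is positive definite.
\end{lemma}

\begin{proof}
By \eqref{eq:past} and orthogonality, $Q(\theta)=\sigma^2+\E\{\epsilon_t(\theta)-\epsilon_t(\theta_0)\}^2$. So $\theta_0$ is a minimizer, and differentiation at $\theta_0$ gives the two formulas.

For the remaining claims, let $A$ and $B$ be polynomials of degrees at most $p$ and $q$, with $A(0)=B(0)=0$. Then
\begin{equation}\label{eq:alg}
Ab=Ba\quad\Longrightarrow\quad A=B=0.
\end{equation}
Indeed, coprimality gives $A=Pa$ and $B=Pb$ for some polynomial $P$. The condition on the degrees makes $P$ constant, and $P(0)=0$.

If $Q(\theta)=\sigma^2$, then $\gamma_\theta\eta=1$ by \eqref{eq:filter}, that is, $(1-z)^{d-d_0}a_\theta b=b_\theta a$. Letting $z\uparrow1$ gives $d=d_0$. Then \eqref{eq:alg} with $A=a_\theta-a$ and $B=b_\theta-b$ gives $\theta=\theta_0$.

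If $x'\nabla^2Q(\theta_0)x=0$, then $0=x'\lambda(z)=-A/a+B/b+x_{p+q+1}\log(1-z)$, where $A=\sum_{i=1}^px_iz^i$ and $B=\sum_{i=1}^qx_{p+i}z^i$. Letting $z\uparrow1$ gives $x_{p+q+1}=0$. Then \eqref{eq:alg} gives $x=0$.
\end{proof}

We can now conclude. Almost surely,
\[
0\le Q(\theta_n^*)-Q(\theta_0)\le2\sup_{\Theta_\kappa}|Q_m-Q|\longrightarrow0,
\]
so $\theta_n^*\to\theta_0$ by compactness and Lemma~\ref{lem:ident}. Lemma~\ref{lem:unif} then yields $\nabla Q_n(\theta_n^*)\to0$ and $\nabla^2Q_n(\theta_n^*)\to J$. As $J$ is positive definite, \eqref{eq:onestep} shows that $\overline\theta_n\to\theta_0$. \qed

\subsection{Proof of Theorem~\ref{th:clt}}

We first find the limit law of the score, under \textbf{(A1)} and \textbf{(A3$'$)}. Fix $x\in\mathbb{R}^{p+q+1}$ and put $\ell_j=x'\lambda_j$, so that $|\ell_j|\le K/j$. Put also $\ell_0=0$. By \eqref{eq:past},
\[
S_n:=\frac n2\,x'\nabla O_n(\theta_0)=\sum_{t=1}^n\epsilon_t\sum_{j\ge1}\ell_j\epsilon_{t-j}.
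\]
Its observable counterpart is $\tilde S_n:=\frac n2\,x'\nabla Q_n(\theta_0)$.

\begin{lemma}\label{lem:trunc}
For $n\ge2$, we have $\E|\tilde S_n-S_n|\le K\log^2n$.
\end{lemma}

\begin{proof}
Write $\tilde\epsilon_t(\theta_0)=\epsilon_t-r_t$, where $r_t=\sum_{j\ge t}\gamma_j(\theta_0)X_{t-j}\in\Hs_0$. To estimate $r_t$, note that for $0<\beta_1<1<\beta_1+\beta_2$ and $h\ge1$,
\[
\sum_{i\ge1}i^{-\beta_1}(i+h)^{-\beta_2}\le\int_0^\infty u^{-\beta_1}(u+h)^{-\beta_2}\,du=Kh^{1-\beta_1-\beta_2}.
\]
With Lemma~\ref{lem:coef}(i), this gives first $|c(h)|=\sigma^2|\sum_i\eta_i\eta_{i+h}|\le Kh^{2d_0-1}$, and then
\begin{equation}\label{eq:r}
\E r_t^2\le K\sum_{j\ge t}j^{-1-d_0}\Big(j^{-1-d_0}+\sum_{h\ge1}h^{2d_0-1}(h+j)^{-1-d_0}\Big)\le K\sum_{j\ge t}j^{-2}\le\frac Kt.
\end{equation}

As formal power series, $\sum_{t\ge1}\tilde\epsilon_t(\theta)z^t=\gamma_\theta(z)\sum_{t\ge1}X_tz^t$. Differentiation at $\theta_0$ multiplies this series by $\lambda(z)$. Hence $\nabla\tilde\epsilon_t(\theta_0)=\sum_{s=1}^{t-1}\lambda_{t-s}\tilde\epsilon_s(\theta_0)$, and
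\[
\tilde S_n=\sum_{1\le s<t\le n}\ell_{t-s}(\epsilon_s-r_s)(\epsilon_t-r_t).
\]
Put $y_t=\sum_{j\ge t}\ell_j\epsilon_{t-j}$ and $w_t=\sum_{s=1}^n\ell_{|t-s|}r_s$. Expanding the product, we obtain
\begin{equation}\label{eq:diff}
\tilde S_n-S_n=-\sum_{t=1}^n\epsilon_t(y_t+w_t)+\frac12\sum_{t=1}^nr_tw_t .
\end{equation}
We have $\E y_t^2=\sigma^2\sum_{j\ge t}\ell_j^2\le K/t$. By Young's convolution inequality and \eqref{eq:r},
\[
\sum_{t=1}^n\E w_t^2\le\Big(2\sum_{j=1}^n|\ell_j|\Big)^2\sum_{t=1}^n\E r_t^2\le K\log^3n .
\]
Although $w_t$ involves indices $s>t$, every $r_s$ lies in $\Hs_0$. Thus $y_t+w_t\in\Hs_0\subset\Hs_{t-1}$, and Proposition~\ref{prop:key} bounds the first sum in \eqref{eq:diff} by $K\log^{3/2}n$ in $\mathbb{L}^2$. The Cauchy--Schwarz inequality bounds the second by $K(\log n\cdot\log^3n)^{1/2}$ in $\mathbb{L}^1$.
\end{proof}

\begin{lemma}\label{lem:score}
The matrix $I$ exists, and $\sqrt n\,\nabla Q_n(\theta_0)$ converges in law to $\mathcal N(0,I)$.
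\end{lemma}

\begin{proof}
For $M\ge1$, let $Z_t=\epsilon_t\sum_{j=1}^M\ell_j\epsilon_{t-j}$ and $S_{n,M}=\sum_{t=1}^nZ_t$. The sequence $(Z_t)$ is centered and strictly stationary, it has a moment of order $2+\nu/2$, and $\alpha_Z(h)\le\alpha(h-M)$ for $h>M$. Ibragimov's theorem applies with $\mu=\nu/2$, since then $\mu/(2+\mu)=\nu/(4+\nu)$. So $\|S_{n,M}\|_2/\sqrt n$ has a limit $v_M$, and $S_{n,M}/\sqrt n$ converges in law to $\mathcal N(0,v_M^2)$. By Proposition~\ref{prop:key}, for all $n$ and $M$,
\begin{equation}\label{eq:tail}
\frac{\|S_n-S_{n,M}\|_2}{\sqrt n}\le K\Big(\sum_{j>M}\ell_j^2\Big)^{1/2}\le\frac K{\sqrt M}.
\end{equation}
The upper and lower limits of $\|S_n\|_2/\sqrt n$ are therefore within $K/\sqrt M$ of $v_M$ for every $M$. Hence they have a common finite value $v$, and $v_M\to v$. Again by \eqref{eq:tail}, for real $u$,
\[
\limsup_{n\to\infty}\left|\E e^{\mathrm{i}uS_n/\sqrt n}-e^{-u^2v_M^2/2}\right|\le\frac{K|u|}{\sqrt M}.
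\]
Letting $M\to\infty$, we see that $S_n/\sqrt n$ converges in law to $\mathcal N(0,v^2)$. By Lemma~\ref{lem:trunc}, so does $\tilde S_n/\sqrt n$.

Since $S_n$ is centered, $x'\,\mathrm{Var}\{\sqrt n\,\nabla O_n(\theta_0)\}\,x=4\E S_n^2/n\to4v^2$. As $x$ is arbitrary, $I$ exists by polarization and $x'Ix=4v^2$. The Cram\'er--Wold device completes the proof.
\end{proof}

It remains to analyze the Newton step. Put $u_n=\theta_n^*-\theta_0$. By Theorem~\ref{th:cons} and \textbf{(A2)}, almost surely for large $n$, the point $\theta_n^*$ lies in an open ball centered at $\theta_0$ and contained in $\Theta_\kappa$. Then
\[
0=\nabla Q_m(\theta_n^*)=\nabla Q_m(\theta_0)+\Big(\int_0^1\nabla^2Q_m(\theta_0+su_n)\,ds\Big)u_n .
\]
The matrix in parentheses tends to $J$ by Lemma~\ref{lem:unif}, so Lemma~\ref{lem:score} gives $u_n=\OP(m^{-1/2})$.

Let $J_n=\nabla^2Q_n(\theta_n^*)$. By Lemma~\ref{lem:unif}, the third derivatives of $Q_n$ are almost surely bounded on $\Theta_\kappa$, uniformly in $n$. Using \eqref{eq:onestep} and Taylor's formula for $\nabla Q_n$ at $\theta_n^*$, we get
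\[
J_n(\overline\theta_n-\theta_0)=J_nu_n-\nabla Q_n(\theta_n^*)=-\nabla Q_n(\theta_0)+\OP(\|u_n\|^2).
\]
Now $J_n\to J$, and $\sqrt n\,\|u_n\|^2=\OP(n^{1/2-\delta})$ tends to $0$ in probability because $\delta>1/2$. Lemma~\ref{lem:score} and Slutsky's theorem give the limit $\mathcal N(0,J^{-1}IJ^{-1})$. \qed

\subsection{Proof of Proposition~\ref{prop:key}}\label{sub:key}

For integers $s<t$ and $i<j$, put $G(s,t;i,j)=\E[\epsilon_s\epsilon_t\epsilon_i\epsilon_j]$. We show that this symmetric matrix, indexed by pairs, has bounded absolute row sums.

Suppose that $N=\max(|i-s|,|j-t|)\ge1$. Arrange the four indices as $t_1\le t_2\le t_3\le t_4$, and let $h=t_{k+1}-t_k$ be a largest gap, so that $h\ge N/3$. Put $U=\epsilon_{t_1}\cdots\epsilon_{t_k}$ and $V=\epsilon_{t_{k+1}}\cdots\epsilon_{t_4}$. Then $\E U\,\E V=0$. For $k=1$ or $k=3$, this holds because the noise is centered. For $k=2$, it could fail only if $t_1=t_2$ and $t_3=t_4$, which would force $(i,j)=(s,t)$. We apply Davydov's inequality with $r_1=(4+\nu)/k$ and $r_2=(4+\nu)/(4-k)$, and then H\"older's inequality:
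\[
|G(s,t;i,j)|=|\mathrm{Cov}(U,V)|\le12\,\|\epsilon_0\|_{4+\nu}^4\,\alpha(\lceil N/3\rceil)^{\nu/(4+\nu)}.
\]
For fixed $(s,t)$, at most $8N$ pairs $(i,j)$ correspond to a given $N\ge1$. By \textbf{(A3$'$)},
\[
\Lambda:=\sup_{s<t}\sum_{i<j}|G(s,t;i,j)|\le\E\epsilon_0^4+K\sum_{N\ge1}N\alpha(\lceil N/3\rceil)^{\nu/(4+\nu)}<\infty.
\]

If each $Y_t=\sum_{s<t}\phi_{st}\epsilon_s$ is a finite sum, the inequality $2|\phi_{st}\phi_{ij}|\le\phi_{st}^2+\phi_{ij}^2$ and the symmetry of $G$ give
\[
\E\Big(\sum_{t=1}^n\epsilon_tY_t\Big)^2=\sum_{s<t}\sum_{i<j}\phi_{st}\phi_{ij}G(s,t;i,j)\le\Lambda\sum_{s<t}\phi_{st}^2=\frac{\Lambda}{\sigma^2}\sum_{t=1}^n\E Y_t^2 .
\]
A general $Y_t\in\Hs_{t-1}$ is a limit of such sums in $\mathbb{L}^2$, and almost surely along a subsequence. Fatou's lemma extends the inequality to this case. \qed

\end{document}
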